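\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Blow-up with small H\"older continuous controls]{On blow-up in a chemo-repulsion model with high-power production and small H\"older continuous controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
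\keywords{Chemo-repulsion, nonlinear production, bilinear control, blow-up, convex integration.}
\subjclass[2020]{35B44; 35Q92; 35K51; 49J20; 92C17}

\begin{abstract}
We consider the chemo-repulsion model
$$
\left\{
\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv,
\end{array}
\right.
$$
in a smooth bounded domain of $\R^d$, $d\ge2$, with a bilinear control $f$ acting on the whole domain. For $d=2$ and $1<p\le2$, every $f\in L^q$, $q>2$, is known to give a global solution. We prove that for all sufficiently large $p$ global existence fails even for H\"older continuous controls. Starting from constant data with a large enough chemical concentration, a control arbitrarily close in $C^{1/p}$ to any prescribed constant, which may be zero or negative, produces a smooth solution whose concentration blows up in finite time at every point of the domain. The threshold for $p$ depends only on $d$ and is not computed. The proof is a convex integration scheme with sound waves for the hyperbolic part of the system. Finally, for $d=2$ and every $p\ge2$, we show that the tracking problem still has a minimizer if it is feasible, the controls are bounded or penalized in $L^q$, and the cost observes the chemical.
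\end{abstract}

\maketitle

\section{Introduction}

Repulsive chemotaxis is usually regarded as a regularizing mechanism. Cells move away from a chemical which they produce, so that any aggregate creates the gradient that disperses it. A production law which grows quickly with the density should only reinforce this effect. We show that this expectation can fail as soon as the decay rate of the chemical is allowed to vary, continuously and by an arbitrarily small amount.

The model is the following system in $Q:=(0,T)\times\Omega$:
\begin{equation}\label{eq1}
\left\{
\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c},
\end{array}
\right.
\end{equation}
where $\Omega\subset\R^d$ is a bounded domain, $u\ge0$ is the cell density, $v\ge0$ is the chemical concentration, and $f$ is a control acting on $\Omega_c\subseteq\Omega$. We impose
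\begin{equation}\label{eq2}
u(0)=u_0,\quad v(0)=v_0\ \mbox{ in }\Omega,\qquad
\partial_\nn u=\partial_\nn v=0\ \mbox{ on }(0,T)\times\partial\Omega,
\end{equation}
with $\nn$ the exterior unit normal.

For $f\equiv0$ and $p=1$, Cie\'slak, Lauren\c{c}ot and Morales-Rodrigo \cite{CLM} obtained global classical solutions in the plane, and global weak solutions for $d=3,4$. Conditional regularity results for $d=3$ are given in \cite{CFHS}, and the uncontrolled quadratic model is studied in \cite{GRR}. The planar controlled problem was solved in \cite{GMR} for $p=1$. Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite{GMV} treated $1<p\le2$, proving that each $f\in L^q$, $q>2$, gives a unique global strong solution, and they left the case $p>2$ as an open problem. For $d=3$, global weak solutions are constructed in \cite{GMRV} when $p\le5/3$, and for larger $p$ after adding a logistic damping. In \cite{GMV,GMRV} the restriction on $p$ arises in the estimate of $\int_\Omega v$. That quantity does not enter the energy balance when the control is constant on $\Omega$, and then the planar estimates close for every $p$ (see Remark \ref{rem-const}). This suggests that the restriction might be technical, at least for bounded controls, which are the natural ones in applications.

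The purpose of this paper is to prove that it is not. For every $d\ge2$, every sufficiently large $p$ and $\Omega_c=\Omega$, we construct smooth solutions, starting from constant data with $v_0$ large, which blow up in finite time. The control is H\"older continuous up to and beyond the blow-up time, and it is as close as we wish to any given constant. In particular:
\begin{itemize}
\item global regularity in the plane is not stable under H\"older-small perturbations of the decay rate;
\item a nearly constant control which only \emph{extracts} chemical can drive the concentration to infinity at every point.
\end{itemize}
We know of no earlier example of blow-up for \eqref{eq1} with a bounded control in dimension two or three. The limitations of the result should be stated at once. The threshold for $p$ is very large and we do not compute it, so bounded controls and moderate $p>2$ are not covered. The control must act on all of $\Omega$. Nothing is claimed about the case $f\equiv0$, $d=3$.

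Let us describe the mechanism. When $u$ is large, $\psi=v+\log u$ formally satisfies, on a fast time scale,
\begin{equation}\label{hyp}
\partial_tu=\nabla\cdot(u\nabla\psi),\qquad\partial_t\psi=u^p,
\end{equation}
which is a quasilinear wave equation for $\psi$. Since $u^p$ is convex, sound waves raise the mean production without changing the mass. To obtain blow-up with a bounded $f$, the mean production must be made much larger than the supremum of the forcing $fv$. A single wave does not achieve this, because the forcing needed to cancel its resonant second harmonic is comparable with its gain. We use $n$ waves with distinct directions and random phases. Their gains add up, their second harmonics largely cancel, and their mutual interactions are not resonant. Repeating this operation at finer and finer scales, we make the ratio between production and forcing of order $\mu^{-2}$, for any small $\mu$, with frequencies at most $\mu^{-Cp^{1/5}\log p}$. For large $p$, diffusion is negligible at these frequencies.

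The iteration follows the pattern introduced by Nash \cite{Nash} and brought to fluid dynamics by De Lellis and Sz\'ekelyhidi \cite{DLS}. For hyperbolic equations, schemes of this type have produced non-unique weak solutions of the isentropic Euler system \cite{GK}, of one-dimensional systems \cite{CVY}, of the Lam\'e system \cite{MQ} and of a semilinear wave equation \cite{QZ}. We also borrow the second-order correctors of weakly nonlinear geometric optics \cite{HMR}, the Salem--Zygmund argument for random trigonometric sums \cite{SZ}, and H\"ormander's coverings for slowly varying metrics \cite[Section 1.4]{Hor}. The particular difficulties of \eqref{hyp} are that there are no vorticity waves, that the Mach number becomes arbitrarily large along the iteration, and that the dependence of all exponents on $p$ has to be followed.

The paper is organized in the following way. Section \ref{sec:2} contains the notation and the main results. In Section \ref{sec:3} we carry out one step of the iteration. In Section \ref{sec:4} we iterate it, obtaining an approximate solution of \eqref{hyp} which we call a burst. In Section \ref{sec:5} we concatenate bursts and prove blow-up. Section \ref{sec:6} deals with the planar optimal control problem.

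\section{Preliminaries and main results}\label{sec:2}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a bounded domain with $C^\infty$ boundary. We write $y=(t,x)$, $D=(\partial_t,\nabla)$ and $\Sigma=\R\times\partial\Omega$, and $\dv$ is the divergence in $y$. H\"older spaces in $y$ refer to the Euclidean distance. For $i\in\mathbb N_0$, $\gamma\in(0,1)$ and $\varsigma>0$, the $C^{i,\gamma}$ norm \emph{at scale} $\varsigma$ of a function $F$ is
$$
\sum_{l\le i}\varsigma^l\|D^lF\|_{L^\infty}+\varsigma^{i+\gamma}[D^iF]_\gamma .
$$
We will use the local Schauder estimate for the conormal problem (see \cite{GT,Lie}) in the following form.

\begin{lemma}\label{schauder}
Let $0<\varsigma\le\varsigma_0(\Omega)$, and let $B_1,B_2$ be the intersections of $\R\times\Omega$ with the balls of radii $\varsigma,2\varsigma$ centered at a point of $\R\times\overline\Omega$. Let $\phi\in H^1(B_2)$ be a weak solution of $\dv(\mathsf aD\phi-F)=0$ with $(\mathsf aD\phi-F)\cdot\nn=0$ on $\Sigma$. Assume that $\mathsf a\xi\cdot\xi\ge|\xi|^2/2$ and $\|\mathsf a\|_{C^{i,\gamma}(B_2)}\le\Lambda$. Then
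$$
\|D\phi\|_{C^{i,\gamma}(B_1)}\le C\big(\varsigma^{-(d+1)/2}\|D\phi\|_{L^2(B_2)}+\|F\|_{C^{i,\gamma}(B_2)}\big),
$$
where all H\"older norms are taken at scale $\varsigma$ and $C=C(\Omega,i,\gamma,\Lambda)$.
\end{lemma}

In the plane we use the notion of solution of \cite{GMV}. For $s\ge2$ let
$$
X_s:=\{u\in C([0,T];W^{2-2/s,s}(\Omega))\cap L^s(0,T;W^{2,s}(\Omega))\,:\,\partial_tu\in L^s(Q)\},
$$
and fix $q\in(2,3)$. This exponent is denoted by $2+$ in \cite{GMV}.

\begin{definition}\label{strong}
Let $d=2$, $f\in L^q((0,T)\times\Omega_c)$, and let $(u_0,v_0)\in H^1(\Omega)\times W^{2-2/q,q}(\Omega)$ be nonnegative. A strong solution on $(0,T)$ is a nonnegative pair $(u,v)\in X_2\times X_q$ which satisfies \eqref{eq1} a.e.\ in $Q$, together with \eqref{eq2}.
\end{definition}

Our main result is the following.

\begin{theorem}[Blow-up with nearly constant controls]\label{main}
For each $d\ge2$ there exists $p_0=p_0(d)$ with the following property. Let $p\ge p_0$, $\Omega_c=\Omega$, $\bar u>0$, $\bar f\in\R$, $\delta>0$ and $T>0$. Then, for every sufficiently large constant $\bar v$, there exist a time $T^*\in(0,T)$ and a control $f$ with
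\begin{equation}\label{small}
\|f-\bar f\|_{C^{1/p}([0,T]\times\overline\Omega)}\le\delta,
\end{equation}
such that \eqref{eq1}--\eqref{eq2} with $(u_0,v_0)=(\bar u,\bar v)$ has a positive solution $u,v\in C^\infty([0,T^*)\times\overline\Omega)$ satisfying, for some $C>0$,
\begin{equation}\label{rate}
\frac{C^{-1}}{(T^*-t)^{p+1}}\le v(t,x)\le\frac{C}{(T^*-t)^{p+1}}\ \mbox{ in }[0,T^*)\times\overline\Omega,
\qquad\int_0^{T^*}\!\!\int_\Omega u^p=\infty .
\end{equation}
Moreover, $u(t_i,\cdot)\equiv\bar u$ along a sequence $t_i\uparrow T^*$. If $d=2$, there is no strong solution on $(0,T)$ for these data and this control.
\end{theorem}

If the control is not required to be nearly constant, the initial data play no role.

\begin{corollary}\label{alldata}
Let $p\ge p_0(d)$, $\Omega_c=\Omega$ and $T>0$, and let $u_0,v_0\in W^{1,\infty}(\Omega)$ be nonnegative, with $u_0\not\equiv0$. Then there exists $f\in C^{1/p}([0,T]\times\overline\Omega)$ such that the classical solution of \eqref{eq1}--\eqref{eq2} satisfies $\min_{\overline\Omega}v(t,\cdot)\to\infty$ as $t\uparrow T^*$, for some $T^*<T$.
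\end{corollary}

Both results rest on the next proposition. It provides a solution of \eqref{hyp}, up to an error bounded independently of $\mu$, which leaves a constant state and returns to it after producing an amount of chemical of order $\mu^{-2}$.

\begin{proposition}[Bursts]\label{burst}
Let $p\ge p_0(d)$ and $0<\mu\le\mu_0(\Omega,p)$. There exist smooth functions $\hat u>0$ and $\hat w$ on $[-3,3]\times\overline\Omega$, and $\Gamma$ on $[-3,3]$, such that:
\begin{enumerate}
\item[(i)] $\partial_t\hat u=\nabla\cdot(\hat u\nabla\hat w)$, $\partial_\nn\hat u=\partial_\nn\hat w=0$ on $\partial\Omega$, and $(\hat u,\hat w,\Gamma)=(\mu,0,\mu^p)$ near $t=\pm3$;
\item[(ii)] $|\Gamma+\partial_t\hat w-\hat u^p|\le p$;
\item[(iii)] $\mu^{-2}\le\int_{-3}^3\Gamma\le70\mu^{-2}$;
\item[(iv)] $\|\log(\hat u/\mu)\|_{C^3}+\|\hat w\|_{C^3}+\|\Gamma\|_{C^1}+\|\hat u^p\|_{C^1}\le\mu^{-p/4}$.
\end{enumerate}
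\end{proposition}

Finally, let $d=2$ and consider the control problem of \cite{GMV}. Let $\Omega_d\subset\Omega$ be open and nonempty, $Q_d=(0,T)\times\Omega_d$, $Q_c=(0,T)\times\Omega_c$, and let $\mathcal F\subset L^q(Q_c)$ be closed and convex. Given $u_d,v_d\in L^2(Q_d)$ and $\gamma_u,\gamma_v,\gamma_f\ge0$, one minimizes
$$
\mathcal J(u,v,f)=\frac{\gamma_u}2\|u-u_d\|^2_{L^2(Q_d)}+\frac{\gamma_v}2\|v-v_d\|^2_{L^2(Q_d)}+\frac{\gamma_f}q\|f\|^q_{L^q(Q_c)}
$$
over the set $\mathcal S_{ad}$ of triples such that $f\in\mathcal F$ and $(u,v)$ is a strong solution with control $f$. By Theorem \ref{main}, for large $p$ the control and the data do not bound the state. It suffices, however, to observe the chemical on an open set.

\begin{theorem}\label{optimal}
Let $d=2$, $p\ge2$ and $\Omega_c\subseteq\Omega$. Every strong solution satisfies
\begin{equation}\label{apriori}
\|(u,v)\|_{X_2\times X_q}\le\mathcal K,
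\end{equation}
where $\mathcal K$ depends only on $p,q,\Omega,\Omega_d$ and on upper bounds for $T$, the norms of the initial data, $\|f\|_{L^q(Q_c)}$ and $\|v\|_{L^1(Q_d)}$. If $\mathcal S_{ad}\neq\emptyset$, $\gamma_v>0$, and either $\gamma_f>0$ or $\mathcal F$ is bounded, then $\mathcal J$ attains its minimum on $\mathcal S_{ad}$.
\end{theorem}

\begin{remark}
Since $\Omega_d$ is arbitrary, \eqref{apriori} shows that a planar singularity cannot be localized: $v$ must become unbounded on every open subset of $\Omega$, as it does in \eqref{rate}.
\end{remark}

\section{Adding sound waves to a flow}\label{sec:3}

In this section $p\ge8$. The constants $C$, $\delta_0$ and those implicit in $O(\cdot)$ depend only on $d$. It is essential that they do not depend on $p$.

\subsection{An auxiliary production law}
We replace $u^p$ by a law which is quadratic near $u=0$. Let $G$ be the inverse of the increasing bijection
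$$
\mathcal U(P)=P^{1/2}(1+P)^{1/p-1/2}
$$
of $(0,\infty)$. If $P=G(u)$, then $u^p=P(1+1/P)^{1-p/2}$ and $u^2\le P\le u^2(1+P)$. Hence
\begin{equation}\label{G1}
0\le G(u)-u^p\le\frac p2\quad(u>0),\qquad u^2\le G(u)\le\frac43u^2\quad(0<u\le\tfrac12).
\end{equation}
We set
$$
\theta=\frac{P\,\mathcal U'}{\mathcal U}=\frac1p+\Big(\frac12-\frac1p\Big)\frac1{1+P},\qquad
h=-\frac{P\,\mathcal U''}{\mathcal U'}=1-\theta-\frac{P\,\partial_P\theta}{\theta},
$$
and regard $\theta$ and $h$ as functions of $u=\mathcal U(P)$. Since $0\le-P\partial_P\theta\le\theta$ and $|(P\partial_P)^2\theta|\le\theta$, we have
$$
1/p\le\theta\le1/2,\qquad1/2\le h\le2,\qquad|P\partial_Ph|\le C .
$$
Taylor's formula gives $\mathcal U(P(1+z))=u\,\big(1+\theta(z-\frac h2z^2+O(|z|^3))\big)$ for $|z|\le1/2$. Inverting this relation, for $\tilde u=u(1+\theta W)$ with $|W|\le\delta_0$ we obtain
\begin{equation}\label{G2}
\frac{G(\tilde u)}{G(u)}=1+W+\frac h2W^2+O(|W|^3),\qquad
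\Big|\frac{\theta(\tilde u)}{\theta(u)}-1\Big|+|h(\tilde u)-h(u)|\le C|W| .
\end{equation}

\subsection{States, adapted norms and flows}
A \emph{state} is a triple $s=(\Pi,b,u)$ with $\Pi>0$, $b\in\R^d$ and $u>0$. It represents a value of $(\partial_t\psi,\nabla\psi,u)$, and its sound speed is $c=(\Pi/\theta(u))^{1/2}$. For covectors $\xi=(\xi_0,\bxi)$ and $F=(F_0,\mathbf F)$ in $\R\times\R^d$ we define
\begin{gather*}
|\xi|_s^2=\xi_0^2+(b\cdot\bxi)^2+c^2|\bxi|^2,\qquad
\mathcal T_s\xi=\Big(-\frac h2\,\xi_0,\ \theta\,\bxi\Big),\\
B_s(\xi,F)=(\xi_0-b\cdot\bxi)F_0-c^2\,\bxi\cdot\mathbf F .
\end{gather*}
We put $|\bxi|_s=|(0,\bxi)|_s$, and $|y|_s^*$ is the dual norm of $|\cdot|_s$. Notice that $|t|\le|(t,x)|^*_s$, and that $B_s$ and $\mathcal T_s$ have norm at most $C$ with respect to $|\cdot|_s$.

An \emph{increment} is a triple $X=(z',u',j')\in\R^{1+d}\times\R\times\R^d$. It changes $(\Pi,b)$ into $(\Pi,b)+z'$, $u$ into $u+u'$, and a flux $j$ into $j+j'$. Its normalized form at $s$ is
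$$
\mathcal N_sX=(\zeta,F),\qquad\zeta=\frac{z'}\Pi,\qquad F=\Big(\frac{u'}{\theta u},\ \frac{j'-u'b}{u\Pi}\Big),
$$
and $\|X\|_s=|\zeta|_s+|F|_s$. With this notation,
\begin{equation}\label{symbol}
\xi_0u'-\bxi\cdot j'=\theta u\,B_s(\xi,F).
\end{equation}

\begin{lemma}\label{slow}
Let $\tilde s$ be obtained from $s$ by an increment of norm at most $\delta\le\delta_0$. Then $|\xi|_{\tilde s}=(1+O(\delta))|\xi|_s$ and, with respect to $|\cdot|_s$,
$$
\mathcal N_{\tilde s}X=\mathcal N_sX+O(\delta\|X\|_s),\qquad B_{\tilde s}=B_s+O(\delta),\qquad\mathcal T_{\tilde s}=\mathcal T_s+O(\delta).
$$
\end{lemma}

\begin{proof}
By \eqref{G2}, each of $\Pi,u,\theta,c,h$ is multiplied by $1+O(\delta)$. Moreover $|\tilde b-b|\le\delta\Pi/c\le\delta c$, so that $|(\tilde b-b)\cdot\bxi|\le\delta|\xi|_s$. Finally, replacing $b$ by $\tilde b$ changes $\mathbf F$ by $-\theta F_0(\tilde b-b)/\Pi$, whose norm is at most $\delta|F_0|$.
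\end{proof}

\begin{definition}
A flow is a triple $(\psi,u,j)$ of smooth functions on $\R^{1+d}$ such that $\partial_t\psi>0$, $u>0$ and
$$
\partial_tu=\nabla\cdot j\ \mbox{ in }\R^{1+d},\qquad\partial_\nn\psi=\partial_\nn u=j\cdot\nn=0\ \mbox{ on }\Sigma .
$$
We write $s=(\Pi,b,u)=(\partial_t\psi,\nabla\psi,u)$ and $S=(D\psi,u,j)$. The flow has range $A$ if $\Pi$, $\Pi^{-1}$, $u$, $u^{-1}$ and $|b|$ are bounded by $A$. It has frequency $K$ if
$$
\|(Y\cdot D)S(y)\|_{s(y)}\le K|Y|^*_{s(y)}\qquad\mbox{for all }y,Y\in\R^{1+d}.
$$
Its defects are
$$
\ell=\log\frac{\Pi}{G(u)},\qquad r=j-ub,\qquad\varrho=\frac r{\theta u\Pi}.
$$
\end{definition}

A flow with zero defects solves \eqref{hyp} with $G(u)$ in place of $u^p$. For a flow of frequency $K$, Lemma \ref{slow} and a continuity argument along segments give, after decreasing $\delta_0$,
\begin{equation}\label{osc}
|y-y_0|^*_{s(y_0)}\le\delta/K,\quad\delta\le\delta_0\quad\Longrightarrow\quad\|S(y)-S(y_0)\|_{s(y_0)}\le2\delta .
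\end{equation}
If $S$ is changed by an increment $X$, with $\mathcal N_sX=(\zeta,F)$ and $\|X\|_s\le\delta_0$, then by \eqref{G2} the new defects satisfy
\begin{equation}\label{change}
\begin{aligned}
\tilde\ell-\ell&=\Big(\zeta_0-F_0-\frac h2F_0^2\Big)\big(1+O(\|X\|_s)\big)+O(\|X\|_s^3),\\
\tilde r-r&=u\Pi\,(\mathbf F-\bzeta-\theta F_0\bzeta).
\end{aligned}
\end{equation}
The second formula is exact.

\subsection{The iteration step}
The next lemma lowers $\ell$ by about $\eps^2$, and at the same time corrects smaller errors in both defects.

\begin{lemma}\label{steplemma}
There exist $L=L(d)\ge40$, $p_1=p_1(d)$ and $A_0=A_0(\Omega)$ with the following property. Let
$$
p\ge p_1,\qquad0<\eps\le p^{-1/10},\qquad A\ge\max\{p,A_0\},\qquad K\ge(A/\eps)^L .
$$
Let $\kappa(t)$ be $K$-Lipschitz, and let $\sigma:\R\to[0,1]$ be compactly supported and equal to $1$ on an interval $I$. Assume that a flow of range $A$ and frequency $K$ satisfies
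\begin{equation}\label{in}
|\ell-\kappa-\eps^2\sigma|+|\varrho|_s\le\eps^{2.001}\,1_I(t)\quad\mbox{in }\R\times\overline\Omega .
\end{equation}
Then there is a flow of frequency $K\eps^{-40}$, equal to the given one when ${\rm dist}(t,{\rm supp}\,\sigma)\ge1/K$, such that
\begin{gather}
|\tilde\ell-\kappa|+|\tilde\varrho|_{\tilde s}\le\eps^{2.025}\quad\mbox{in }\R\times\overline\Omega,\label{out1}\\
\|\tilde S-S\|_s\le\eps^{0.9},\qquad|D^i(\tilde S-S)|\le K^{i+1}\quad(0\le i\le6)\quad\mbox{in }\R^{1+d}.\label{out2}
\end{gather}
\end{lemma}

\begin{proof}
By taking $p_1$ large we may assume that $\eps$ is smaller than any constant depending only on $d$. We set
$$
\rho=\eps^{20}/K,\qquad\lambda=K\eps^{-40},\qquad n=\lceil\eps^{-1/10}\rceil,
$$
and we observe that $1/\theta\le p\le\eps^{-10}$.

\step{1} A partition of unity.

Let $E(y,\rho')=\{y':|y'-y|^*_{s(y)}\le\rho'\}$. By \eqref{osc} and Lemma \ref{slow}, the adapted norms at all points of $E(y,10\rho)$ agree up to a factor $1+O(\eps^{20})$. We choose a maximal family of points $y_a\in\Sigma$ such that the sets $E(y_a,\rho/100)$ are disjoint, and we put $\rho_a=\rho$ for these \emph{boundary} indices. Among the points $y\in\R\times\Omega$ with $E(y,\rho/4)\cap\Sigma=\emptyset$ we choose a second maximal family with the same property, and we put $\rho_a=\rho/4$ for these \emph{interior} indices. We enumerate the indices, and write $y_a=(t_a,x_a)$, $s_a=s(y_a)$ and $E_a=E(y_a,\rho_a)$.

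By maximality, the sets $E(y_a,\rho_a/2)$ cover $\R\times\overline\Omega$. By comparison of volumes, each $E_a$ meets at most $C$ of the others. Only boundary ellipsoids meet $\Sigma$. Fix an even function $\varphi\in C_c^\infty(-1,1)$ with $\varphi=1$ on $[-\frac12,\frac12]$, and a smooth function $\Phi$ with $\Phi(z)=z^{-1/2}$ for $z\ge1$. Let
$$
\varphi_a(y)=\varphi\big(|y-y_a|^*_{s_a}/\rho_a\big),\qquad\chi_a=\varphi_a\,\Phi\Big(\sum_{a'}\varphi_{a'}^2\Big).
$$
Then $\chi_a$ is supported in $E_a$, $\sum_a\chi_a^2=1$ on $\R\times\overline\Omega$, and the derivatives of order $i$ of $\chi_a$ are bounded by $C_i\rho^{-i}$ in the adapted norm. In Steps 2, 3, 4 and 6, covectors are measured in the adapted norm at the point under consideration.

The waves will have to reproduce the covector
$$
\mathcal M=\Big(\frac2h(\ell-\kappa),\ \varrho\Big).
$$
By \eqref{osc}, \eqref{change} and $1/\theta\le\eps^{-10}$,
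\begin{equation}\label{Mosc}
\mathcal M(y)=\mathcal M(y_a)+O(\eps^{10})\qquad\mbox{for }y\in E_a .
\end{equation}

\step{2} Directions and weights.

For each $a$ we take an orthonormal basis $e_1,\dots,e_d$ of $\R^d$ with $b_a=|b_a|e_1$. For a boundary index we also require $e_d=\nn(x_a)$, which is possible because $b_a\cdot\nn(x_a)=0$. The coordinates
$$
\xi_0,\qquad\xi_1=(c_a^2+|b_a|^2)^{1/2}\,\bxi\cdot e_1,\qquad\xi_i=c_a\,\bxi\cdot e_i\quad(2\le i\le d)
$$
are orthonormal for $|\cdot|_{s_a}$. With $m=|b_a|(c_a^2+|b_a|^2)^{-1/2}\in[0,1)$, we have
$$
B_{s_a}(\xi,F)=\sum_{i=0}^d\mathsf d_i(\xi)F_i,\qquad
\mathsf d(\xi)=\big(\xi_0-m\xi_1,\,-(1-m^2)\xi_1,\,-\xi_2,\dots,-\xi_d\big).
$$
To each $\tau\in[\frac14,\frac12]$ we associate the group of the $2^d$ covectors given by
\begin{equation}\label{group}
\xi_0=1,\qquad\xi_1=\pm\tau,\qquad\xi_i=\pm\Big(\frac{1-m\xi_1-(1-m^2)\xi_1^2}{d-1}\Big)^{1/2}\quad(2\le i\le d),
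\end{equation}
with independent signs. They satisfy $B_{s_a}(\xi,\xi)=0$. The numerator in \eqref{group} lies in $[\frac14,\frac32]$, so $C^{-1}\le|\xi_i|\le C$ for all $i$.

Let $\Xi_a$ be a union of $n$ such groups. Its elements are the \emph{waves} of $E_a$. Two different waves are \emph{neighbors} if their ellipsoids meet or coincide. We choose the values of $\tau$ one after another, in such a way that
\begin{equation}\label{sep}
|\xi-\xi'|\ge\tfrac12n^{-2}\qquad\mbox{for all neighbors }\xi,\xi'.
\end{equation}
Indeed, at each choice there are at most $Cn$ previously chosen neighbors $\xi'$. It suffices to avoid the values with $|\tau-|\xi_1'||<n^{-2}$, and these form a set of measure at most $C/n$.

Neighbors do not resonate. To see this, let $s$ be the state at the center of either ellipsoid, and $B(\xi)=B_s(\xi,\xi)$. Then $B(\xi)$ and $B(\xi')$ are $O(\eps^{20})$, and
\begin{gather*}
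B(\xi-\xi')=-c^2|\bxi-\bxi'|^2,\qquad B(\xi+\xi')=c^2|\bxi-\bxi'|^2+2B(\xi)+2B(\xi'),\\
b\cdot(\bxi-\bxi')=-c^2(\bxi-\bxi')\cdot(\bxi+\bxi')-B(\xi)+B(\xi').
\end{gather*}
The last identity gives $|\xi-\xi'|_s\le Cc|\bxi-\bxi'|+C\eps^{20}$. Thus \eqref{sep} implies
\begin{equation}\label{nonres}
|B_s(\xi\pm\xi',\xi\pm\xi')|\ge C^{-1}n^{-4}.
\end{equation}

Let $\mathcal M_0,\dots,\mathcal M_d$ be the coordinates of $\mathcal M(y_a)$. For $\xi\in\Xi_a$ we put
$$
w_\xi=\frac1{2^dn}\Big(\mathcal M_0+\sum_{i=1}^d\frac{\mathcal M_i}{\xi_i}\Big).
$$
For distinct $i,l\ge1$, the sums of $\xi_i$, $1/\xi_i$ and $\xi_l/\xi_i$ over a group vanish. Therefore
\begin{equation}\label{moments}
\sum_{\xi\in\Xi_a}w_\xi\,\xi=\mathcal M(y_a).
\end{equation}
If $t_a\in I$, then \eqref{in} gives $\eps^2/2\le\mathcal M_0\le5\eps^2$ and $|\mathcal M_i|\le\eps^{2.001}$ for $i\ge1$. If $t_a\notin I$, it gives $0\le\mathcal M_0\le4\eps^2\sigma(t_a)$ and $\mathcal M_i=0$ for $i\ge1$. In both cases $0\le w_\xi\le C\eps^2/n$, and $w_\xi=0$ if $\sigma(t_a)=0$. For a boundary index we have $\mathcal M_d=0$, because $r\cdot\nn=0$ on $\Sigma$. In that case $w_\xi$ does not depend on the sign of $\xi_d$.

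\step{3} Phases.

For $\xi\in\Xi_a$ let $\phi_\xi(y)=\lambda\,\xi\cdot(y-y_a)+\vartheta_\xi$, where the constant $\vartheta_\xi$ is common to all the waves of a group. We claim that these constants can be chosen so that
\begin{equation}\label{flat}
\Big|\sum_{\xi\in\Xi_a}w_\xi\,\xi\cos2\phi_\xi\Big|\le C\eps^2n^{-1/3}\qquad\mbox{in }E_a .
\end{equation}
Take the $n$ constants independent and uniformly distributed in $[0,2\pi]$. At a fixed point we then have a sum of $n$ independent centered terms bounded by $C\eps^2/n$. By Hoeffding's inequality, its norm exceeds $\eps^2n^{-1/3}$ with probability at most $C\exp(-n^{1/3}/C)$. The sum is $C\eps^2$-Lipschitz in the variable $\lambda(y-y_a)$, which ranges in a ball of radius $\eps^{-20}$. This ball has a net of mesh $1/n$ with at most $\eps^{-C}$ points. Since $n^{1/3}\ge\eps^{-1/30}$, a union bound proves \eqref{flat}.

For $\xi\in\Xi_a$ let $\alpha_\xi=(2w_\xi)^{1/2}\chi_a$. We define
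$$
\zeta^1=\sum_\xi\alpha_\xi\cos\phi_\xi\;\xi,\qquad
\mathcal Q=\sum_{\{\xi,\xi'\}}\sum_\pm\alpha_\xi\alpha_{\xi'}\cos(\phi_\xi\pm\phi_{\xi'})\,\frac{\xi+\xi'}2,
$$
where $\{\xi,\xi'\}$ runs over the unordered pairs of neighbors. At most $Cn$ waves are present at each point. Hence $\zeta^1=O(\eps n^{1/2})=O(\eps^{0.95})$ and $\mathcal Q=O(\eps^2n)$. Since $\xi_0=1$ for all waves,
$$
\zeta^1_0\,\zeta^1=\sum_a\chi_a^2\sum_{\xi\in\Xi_a}w_\xi\,\xi\,(1+\cos2\phi_\xi)+\mathcal Q .
$$
From \eqref{Mosc}, \eqref{moments} and \eqref{flat} we deduce
\begin{equation}\label{square}
\zeta^1_0\,\zeta^1=\mathcal M+\mathcal Q+O(\eps^{2+1/30})\qquad\mbox{in }\R\times\overline\Omega .
\end{equation}

\step{4} The perturbation.

We first describe an elementary perturbation. Its data are an index $a$, an amplitude $\alpha(y)$ supported in $E_a$, an affine phase $\phi$ with $D\phi=\lambda\eta$ and $\mathsf d(\eta)\ne0$, a number $\beta$, and a covector $F$ with $B_{s_a}(\eta,F)=0$. In the coordinates attached to $a$ we set
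$$
V_{il}=\frac{F_i\,\mathsf d_l(\eta)-F_l\,\mathsf d_i(\eta)}{|\mathsf d(\eta)|^2},\qquad
H=\frac{\alpha\sin\phi}\lambda,\qquad
F'_i=\sum_lV_{il}\,\mathsf d_l(DH).
$$
Let $\psi'=\Pi_a\beta H$, and define $(u',j')$ by
$$
\mathcal N_{s_a}(D\psi',u',j')=(\beta DH,F').
$$
Then $(u',-j')=\Theta F'$ for a constant matrix $\Theta$, and \eqref{symbol} says that $\Theta^\top\xi=\theta_au_a\,\mathsf d(\xi)$. It follows that
\begin{equation}\label{potential}
(u',-j')=\dv Z,\qquad Z=(\theta_au_a)^{-1}H\,\Theta V\Theta^\top .
\end{equation}
The matrix $Z$ is skew-symmetric, and therefore $\partial_tu'=\nabla\cdot j'$. Since $V\mathsf d(\eta)=F$, we also have
\begin{equation}\label{elem}
\mathcal N_{s_a}(D\psi',u',j')=\alpha\cos\phi\;(\beta\eta,F)+O\big((|\beta|+|V|)\,|D\alpha|/\lambda\big).
\end{equation}

We add up the following elementary perturbations.
\begin{itemize}
\item For each wave $\xi\in\Xi_a$ we take $\alpha=\alpha_\xi$, $\phi=\phi_\xi$, $\beta=1$ and $F=\eta=\xi$. Here $|V|\le C$, because $|\mathsf d(\xi)|\ge|\xi_d|$.
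\item For each pair of neighbors and each sign, we take as $a$ the smaller of their two indices, and
\begin{gather*}
\alpha=\alpha_\xi\alpha_{\xi'},\qquad\phi=\phi_\xi\pm\phi_{\xi'},\qquad\eta=\xi\pm\xi',\\
\beta=-\frac{B_{s_a}\big(\eta,\mathcal T_{s_a}\frac{\xi+\xi'}2\big)}{B_{s_a}(\eta,\eta)},\qquad
F=\beta\eta+\mathcal T_{s_a}\frac{\xi+\xi'}2 .
\end{gather*}
By \eqref{nonres}, $|\beta|+|F|\le Cn^4$ and $|\mathsf d(\eta)|\ge C^{-1}n^{-4}$, so that $|V|\le Cn^8$.
\end{itemize}
From now on $\psi',u',j',Z$ denote the sums, and $X=(D\psi',u',j')$. They vanish when ${\rm dist}(t,{\rm supp}\,\sigma)>\rho$.

At each point there are at most $Cn$ terms of the first kind, with amplitude $O(\eps n^{-1/2})$, and at most $Cn^2$ terms of the second kind, with amplitude $O(\eps^2/n)$. Moreover $\eps^2n^5\le C\eps^{1.5}$, $\eps^2n^9\le C\eps^{1.1}$ and $\lambda\rho=\eps^{-20}$. Thus \eqref{elem} and Lemma \ref{slow} show that $(\zeta,F):=\mathcal N_{s(y)}X(y)$ satisfies
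\begin{equation}\label{total}
\zeta=\zeta^1+O(\eps^{1.5}),\qquad F-\zeta=\mathcal T_s\mathcal Q+O(\eps^{20}),\qquad\|X\|_s\le C\eps^{0.95}.
\end{equation}
Each derivative costs at most a factor $C\lambda$, and so
\begin{equation}\label{totalD}
\|(Y\cdot D)X\|_s\le C\eps^{0.95}\lambda\,|Y|^*_s .
\end{equation}

\step{5} Boundary conditions.

In this step all norms are Euclidean, and $\mathcal P$ denotes quantities of the form $(A/\eps)^C$, with $C$ independent of $L$. Constants depending on $\Omega$ are absorbed into $\mathcal P$ by taking $A_0$ large. The adapted norms are equivalent to the Euclidean ones up to a factor $\mathcal P$. Hence, as functions of $Ky$, both $K\psi'$ and $KZ$ are bounded by $\mathcal P$ in $C^{12}$. We identify $\nn$ with $(0,\nn)$. We claim that the traces $g_1=\partial_\nn\psi'$ and $g_2=KZ\nn$ on $\Sigma$ satisfy
\begin{equation}\label{traces}
|D_\Sigma^ig_1|+|D_\Sigma^ig_2|\le\mathcal PK^{i-1}\qquad(0\le i\le10),
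\end{equation}
where $D_\Sigma$ denotes tangential derivatives.

Fix $y_0=(t_0,x_0)\in\Sigma$. Near $y_0$ only the ellipsoids containing $y_0$ contribute, and they are all boundary ellipsoids. For them $|y_a-y_0|\le\mathcal P/K$. Thus $|\nn(x_a)-\nn(x_0)|\le\mathcal P/K$, and $y_a$ lies within $\mathcal P/K^2$ of the tangent hyperplane $\Sigma_0$ to $\Sigma$ at $y_0$. We project each such $y_a$ onto $\Sigma_0$. We rotate its basis, together with $b_a$ and the waves, by an angle at most $\mathcal P/K$, so that $e_d=\nn(x_0)$. The numbers $\Pi_a,|b_a|,u_a,\tau,w_\xi,\vartheta_\xi$ are kept unchanged.

Let $(\psi^*,Z^*)$ be given by the formulas of Steps 1--4 for these ellipsoids with the modified data. In the variable $K(y-y_0)$ the centers and the bases have moved by at most $\mathcal P/K$. The formulas are smooth in these parameters, and their denominators are bounded below by $1/\mathcal P$, also along the modification if $L$ is large. Consequently, in that variable, the derivatives of order at most $12$ of $K(\psi'-\psi^*)$ and $K(Z-Z^*)$ at the origin are bounded by $\mathcal P/K$.

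The reflection $\iota$ across $\Sigma_0$ preserves the modified centers, states and cutoffs. It permutes the waves of each group, preserving $w_\xi$ and $\vartheta_\xi$, and it commutes with the construction of Step 4. Hence $\psi^*\circ\iota=\psi^*$ and $Z^*\circ\iota=\iota Z^*\iota$, where $\iota$ also denotes its linear part. As $Z^*$ is skew-symmetric, we obtain $\partial_\nn\psi^*=0$ and $Z^*\nn=0$ on $\Sigma_0$. Finally, in the variable $K(y-y_0)$, the surface $\Sigma$ is locally a graph over $\Sigma_0$ with $C^{12}$ norm at most $\mathcal P/K$. This proves \eqref{traces}.

Let $z(x)$ be the signed distance to $\partial\Omega$, positive outside $\Omega$, and $\nn=\nabla z$. We extend functions on $\Sigma$ as constants along the normals. Let $e_0=(1,0)$ and $g\wedge g'=g\otimes g'-g'\otimes g$. We define successively
\begin{gather*}
\psi''=-z\,\varphi(Kz)\,g_1,\qquad Z''=-K^{-1}\varphi(Kz)\,g_2\wedge\nn,\\
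g_3=K^{-1}\partial_\nn\big(e_0\cdot\dv(Z+Z'')\big)\big|_\Sigma,\qquad
Z'''=-\tfrac12Kz^2\varphi(Kz)\,g_3\;e_0\wedge\nn .
\end{gather*}
The function $e_0\cdot\dv Z^*$ is even across $\Sigma_0$. The comparison above and \eqref{traces} therefore give $|D^i_\Sigma g_3|\le\mathcal PK^{i-1}$ for $i\le8$.

We replace $\psi'$ by $\psi'+\psi''$ and $Z$ by $Z+Z''+Z'''$, and we redefine $(u',-j')=\dv Z$. Then $\partial_\nn\psi'=0$, $\partial_\nn u'=0$ and $Z\nn=0$ on $\Sigma$. The field $Z\nn$ is orthogonal to $\nn$ near $\Sigma$ and vanishes on $\Sigma$, so its divergence vanishes on $\Sigma$. Since $Z$ is skew-symmetric and $D\nn$ is symmetric, we conclude that $j'\cdot\nn=\dv(Z\nn)=0$ on $\Sigma$.

This correction does not enlarge the support in time, and it changes $D^iX$ by at most $\mathcal PK^{i-1}$ for $i\le6$. We now fix $L$ so large that $\mathcal P/K\le\eps^{20}$ for each of the finitely many quantities $\mathcal P$ involved, including those which arise when returning to the adapted norms. Then \eqref{total} and \eqref{totalD} remain true, and $|D^iX|\le\mathcal PK^i\le K^{i+1}$ for $i\le6$.

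\step{6} The new defects.

The triple $(\psi+\psi',u+u',j+j')$ is a flow satisfying \eqref{out2}. By \eqref{totalD} and Lemma \ref{slow}, it has frequency $\lambda=K\eps^{-40}$. In $\R\times\overline\Omega$, \eqref{total} and \eqref{square} give
$$
F_0\,\zeta=\mathcal M+\mathcal Q+O(\eps^{2+1/30}),\qquad F_0^2=\mathcal M_0+\mathcal Q_0+O(\eps^{2+1/30}).
$$
We insert these relations and the formula for $F-\zeta$ into \eqref{change}. The terms containing $\mathcal Q$ cancel, and we are left with
$$
\tilde\ell-\ell=-(\ell-\kappa)+O(\eps^{2+1/30}),\qquad
\frac{\tilde r-r}{\theta u\Pi}=-\varrho+O\big(\eps^{2+1/30}+\eps^{20}/\theta\big).
$$
Since $1/\theta\le\eps^{-10}$, this and Lemma \ref{slow} imply \eqref{out1}.
\end{proof}

\section{Construction of the bursts}\label{sec:4}

\subsection{Choice of the parameters}
Let $L$ be given by Lemma \ref{steplemma} and let $\gamma=10^{-4}/L$. A number $L_1=L_1(d)\ge100$ will be fixed in Step 2 below. We take $p$ large depending on $d$, and then $\mu$ small depending on $p$ and $\Omega$. Multiplicative constants may now depend on $\Omega$, but all constants appearing in exponents depend only on $d$. We define
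$$
N=\lceil4p^{1/5}\log(1/\mu)\rceil,\qquad A=e^N,\qquad R=p^N,
$$
$$
\eps_0=\dots=\eps_{N-1}=p^{-1/10},\qquad\eps_{i+1}=\eps_i^{1.01}\quad(i\ge N-1).
$$
Let $J$ be the first index with $\eps_J\le R^{-L_1}$. Then $\eps_J\ge R^{-2L_1}$, $N\le J\le2N$ and $\sum_{i\ge N}\eps_i^{0.9}\le1$. Let $K_0=(A/\eps_0)^L$ and $K_{i+1}=K_i\eps_i^{-L}$. Since $\eps_{i+1}\ge\eps_i^2$ and $\prod_{N\le l<i}\eps_l^{-1}\le\eps_i^{-100}$, we have
\begin{equation}\label{Ki}
(A/\eps_i)^L\le K_i\le R^L\eps_i^{-100L}.
\end{equation}
Let $I_i=[-1-\frac i{4N},1+\frac i{4N}]$, so that $I_{J+1}\subset[-2,2]$. We choose smooth functions $\sigma_i:\R\to[0,1]$, equal to $1$ on $I_i$, supported within distance $\frac1{8N}$ of $I_i$, and with $|\sigma_i^{(l)}|\le C_lN^l$. We put
$$
\kappa_i=\sum_{l=i}^J\eps_l^2\sigma_l,\qquad\kappa_{J+1}=0 .
$$

\subsection{Proof of Proposition \ref{burst}}
\begin{proof}
We divide the proof into four steps.

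\step{1} The iteration.

We start from the flow, independent of $x$, given by
$$
u=\mu,\qquad j=0,\qquad\partial_t\psi=G(\mu)e^{\kappa_0(t)} .
$$
It has $\ell=\kappa_0$ and $r=0$. It has frequency $K_0$, because $|\kappa_i'|\le CN^2\le K_0$ for all $i$. We have $0\le\kappa_0\le4\log(1/\mu)+2$, and $\kappa_0\ge4\log(1/\mu)$ on $[-1,1]$. Hence, by \eqref{G1}, $\mu^2\le\partial_t\psi\le10\mu^{-2}$ and
\begin{equation}\label{gain}
2\mu^{-2}\le\psi(3,x)-\psi(-3,x)\le60\mu^{-2}.
\end{equation}

For $i=0,\dots,J$ we apply Lemma \ref{steplemma} with $(\eps,K,\kappa,\sigma,I)=(\eps_i,K_i,\kappa_{i+1},\sigma_i,I_i)$. Let us check that the hypotheses persist. After step $i$ the frequency is $K_i\eps_i^{-40}\le K_{i+1}$. The left-hand side of \eqref{out1} vanishes for $t\notin I_{i+1}$, and $\eps_i^{2.025}\le\eps_{i+1}^{2.001}$. This gives \eqref{in} for the next step. By \eqref{out2}, step $i$ changes $\log\Pi$ and $\log u$ by at most $2\eps_i^{0.9}$, and it changes $b$ by at most $\eps_i^{0.9}\Pi/c\le\eps_i^{0.9}\Pi^{1/2}$. For large $p$,
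$$
2\sum_i\eps_i^{0.9}\le2Np^{-0.09}+2\le N/8,\qquad\log(10\mu^{-2})\le N/8 .
$$
Thus $\Pi^{\pm1},u^{\pm1}\le e^{N/4}$ and $|b|\le Ne^{N/8}$ throughout, and all the flows have range $A$.

From now on $(\psi,u,j)$ is the last flow and $\eps=\eps_J$. It agrees with the initial flow for $|t|\ge2$. In particular \eqref{gain} still holds, and the mean of $u(t,\cdot)$ over $\Omega$ is $\mu$ for all $t$. By \eqref{out1},
\begin{equation}\label{last}
\partial_tu=\nabla\cdot(ub+r),\qquad|\partial_t\psi-G(u)|\le2A\eps^2,\qquad|r|\le A^2\eps^2\qquad\mbox{in }\R\times\overline\Omega .
\end{equation}

We need two further estimates. First, \eqref{out2} and \eqref{Ki} give $|D^iS|\le K_J^{i+2}\le\eps^{-303Li}$ for $1\le i\le6$. Setting $\varsigma=\eps^{1000L}$, we obtain
\begin{equation}\label{scale}
\varsigma^i\big(|D^iS|+|D^ir|\big)\le\eps^2\quad(1\le i\le6),\qquad\varsigma^{-\gamma}=\eps^{-1/10}.
\end{equation}
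Second, the change of $(u,b)$ at step $i$ is bounded by $2A\eps_i^{0.9}$, and its gradient is bounded by $K_i^2\le R^{2L}\eps_i^{-200L}$. By interpolation, its $C^\gamma$ norm is at most $CAR^{1/1000}$. Summing over $i\le2N$, we get
\begin{equation}\label{holder}
\|u\|_{C^\gamma}+\|b\|_{C^\gamma}\le R,\qquad u\ge1/R .
\end{equation}
The point of \eqref{holder} is that it does not deteriorate as $L_1$ increases.

\step{2} Removing the defect $r$.

We extend $u,b,r$ periodically from $[-3,3]$. Let $\nu=1/(2R)$. We look for a function $\phi$, $6$-periodic in time and with $\partial_\nn\phi=0$, such that
$$
u^\sharp=u(1-\nu^2\partial_t\phi),\qquad\psi^\sharp=\psi+\phi
$$
satisfy $\partial_tu^\sharp=\nabla\cdot(u^\sharp\nabla\psi^\sharp)$. In the variable $t'=t/\nu$, this equation reads
\begin{equation}\label{elliptic}
\mathcal L\phi:=\partial_{t'}(u\,\partial_{t'}\phi)+\nabla\cdot(u\nabla\phi-\nu u\,b\,\partial_{t'}\phi)=\nabla\cdot(r+\nu u\,\partial_{t'}\phi\,\nabla\phi)
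\end{equation}
on the cylinder $(\R/12R\,\mathbb Z)\times\Omega$. In this step $D=(\partial_{t'},\nabla)$, and \eqref{scale}, \eqref{holder} remain true in the new variables. Since $|\nu b|\le1/2$, the quadratic form of $\mathcal L$ is bounded below by $\frac34u|\xi|^2$.

Let $\|\cdot\|_*$ be the $C^{4,\gamma}$ norm at scale $\varsigma$ on the cylinder. Let $F$ be an $\R^d$-valued field with $\|F\|_*<\infty$ and $F\cdot\nn=0$ on the boundary. Because $b\cdot\nn=0$, the conormal condition for $\mathcal L\phi=\nabla\cdot F$ is $\partial_\nn\phi=0$. The Lax--Milgram theorem gives a unique solution with zero mean, and $\|D\phi\|_{L^2}\le2R\|F\|_{L^2}$.

We apply Lemma \ref{schauder} twice, each time after dividing the equation by the value of $u$ at the center of the ball. By \eqref{holder}, it applies with $i=0$ on balls of radius $R^{-3/\gamma}$. By \eqref{scale}, it applies with $i=4$ on balls of radius $\varsigma$. We obtain
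$$
\|D\phi\|_{L^\infty}\le CR^{\frac{3(d+1)}{2\gamma}}\|D\phi\|_{L^2}+CR\,\varsigma^{-\gamma}\|F\|_*,\qquad
\|D\phi\|_*\le C\|D\phi\|_{L^\infty}+CR\|F\|_* .
$$
Hence $\|D\phi\|_*\le R^{C_1}\eps^{-1/10}\|F\|_*$ for small $\mu$, where $C_1=C_1(d)\ge10$ does not depend on $L_1$. We fix $L_1=10C_1$. Then $R^{C_1}\le\eps^{-1/10}$, and
\begin{equation}\label{inverse}
\|D\phi\|_*\le\eps^{-1/5}\|F\|_* .
\end{equation}

By \eqref{last} and \eqref{scale} we have $\|r\|_*\le\eps^{1.9}$ and $\|\nu u\|_*\le C$. Also $\|FF'\|_*\le C\|F\|_*\|F'\|_*$. The field on the right-hand side of \eqref{elliptic} is tangent to the boundary whenever $\partial_\nn\phi=0$. Therefore \eqref{inverse} and the contraction principle, applied among the functions with zero mean, $\partial_\nn\phi=0$ and
\begin{equation}\label{phi}
\|D\phi\|_*\le\eps^{3/2},
\end{equation}
provide a solution of \eqref{elliptic} satisfying \eqref{phi}. It is smooth by elliptic regularity.

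We have $\partial_\nn u^\sharp=\partial_\nn\psi^\sharp=0$, so the mean of $u^\sharp$ does not depend on $t$. We multiply $u^\sharp$ by the constant $1+O(\eps^{3/2})$ which makes this mean equal to $\mu$. The equation is not affected. Now $u^\sharp/u=1+O(\eps^{3/2})$, $|\partial_t\phi|\le2R\eps^{3/2}$ and $u^p\le G(u)\le2A$. Thus \eqref{G1} and \eqref{last} give, for small $\mu$,
\begin{equation}\label{defect}
|\partial_t\psi^\sharp-(u^\sharp)^p|\le p/2+1 .
\end{equation}

\step{3} Return to the constant state.

For $2\le t\le4$ we have $u=\mu$ and $b=r=0$, and \eqref{elliptic} becomes
$$
\partial_{t'}^2\phi+(1-\nu\,\partial_{t'}\phi)\Delta\phi-\nu\,\nabla\phi\cdot\nabla\partial_{t'}\phi=0,\qquad\partial_\nn\phi=0 .
$$
By \eqref{phi} and \eqref{scale}, $\|D\phi\|_{C^\gamma}\le C\eps^{1.4}$. We may thus regard this as a linear uniformly elliptic equation whose coefficients are bounded in $C^\gamma$. Repeated use of the Schauder estimates for the Neumann problem, on balls of fixed radius, gives $\|D\phi\|_{C^8}\le C\eps^{1.4}$ in the variables $(t',x)$, for $\frac94\le t\le\frac{15}4$. Returning to the variable $t$ costs at most $(2R)^9\le C\eps^{-1/10}$. By periodicity, $u^\sharp/\mu-1$, $\partial_t\phi$ and $\nabla\phi$ are $O(\eps)$ in $C^7$ for $\frac94\le|t|\le3$.

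Let $\omega(t)\in[0,1]$ be smooth, equal to $1$ for $|t|\le2.5$ and to $0$ for $|t|\ge2.8$. We set
$$
\hat u=\mu+\omega\,(u^\sharp-\mu),\qquad
\Gamma=(1-\omega)\mu^p+\frac\omega{|\Omega|}\int_\Omega\partial_t\psi^\sharp .
$$
The mean of $\hat u$ is $\mu$. We can therefore define $\hat w(t,\cdot)$ as the solution with zero mean of $\nabla\cdot(\hat u\nabla\hat w)=\partial_t\hat u$, $\partial_\nn\hat w=0$. Then (i) holds.

For $|t|\le2.5$, the function $\hat w$ is $\psi^\sharp$ minus its mean, and (ii) follows from \eqref{defect}. For $\frac94\le|t|\le3$, elliptic estimates for $\hat w$ and its time derivatives give $\hat w=O(\eps)$ in $C^3$. In this region each of the three terms in (ii) is bounded by $1$. Property (iii) follows from \eqref{gain} and the periodicity of $\phi$, since the cutoff changes the integral by at most $2$.

\step{4} The size of the derivatives.

By the range bound, \eqref{scale} and \eqref{phi}, and because $\hat u^p\le4A$, the left-hand side of (iv) is at most $\eps^{-C_2}$, with $C_2=C_2(d)$. Since $\eps\ge R^{-2L_1}$ and $N\le5p^{1/5}\log(1/\mu)$, we have
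$$
\eps^{-C_2}\le p^{2C_2L_1N}\le\mu^{-10C_2L_1p^{1/5}\log p}.
$$
We finally require that $p_0(d)$ be so large that $10C_2L_1p^{1/5}\log p\le p/4$ for all $p\ge p_0$. This gives (iv).
\end{proof}

\section{Finite-time blow-up}\label{sec:5}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
In this proof the constants may depend on $p,\Omega,\bar u,\bar f$, but not on $\bar v$ or on the index $i$. The symbol $\asymp$ denotes two-sided bounds with such constants. Let $k=1-\bar f$. The second equation of \eqref{eq1} reads
\begin{equation}\label{g}
g:=\partial_tv-\Delta v+kv-u^p=(f-\bar f)v .
\end{equation}

\step{1} One burst.

Let $t_0=0$ and $M_0=\bar v$. Suppose that $(u,v)=(\bar u,M_i)$ at time $t_i$, where $M_i\ge\bar v$ is a constant. We put
$$
U=M_i^{1/(p+1)},\qquad\mu=\bar u/U,\qquad t_{i+1}=t_i+6U^{-p/2},\qquad\tau=U^{p/2}(t-t_i)-3 .
$$
If $\bar v$ is large, Proposition \ref{burst} applies with this $\mu$. For $t\in[t_i,t_{i+1}]$ we define
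$$
u=U\hat u(\tau,x),\qquad v=M(t)+U^{p/2}\hat w(\tau,x)-\log\frac{\hat u(\tau,x)}\mu,
$$
where $M'+kM=U^p\,\Gamma(\tau)$ and $M(t_i)=M_i$. The boundary conditions hold, and
$$
\Delta u+\nabla\cdot(u\nabla v)=\nabla\cdot\big(u\nabla(v+\log u)\big)=U^{1+p/2}\,\nabla\cdot(\hat u\nabla\hat w)=\partial_tu .
$$
Moreover,
$$
g=U^p(\Gamma+\partial_\tau\hat w-\hat u^p)-U^{p/2}\,\partial_\tau\log\hat u+(k-\Delta)\Big(U^{p/2}\hat w-\log\frac{\hat u}\mu\Big).
$$
Near $t_i$ and $t_{i+1}$ we have $u=\bar u$, $v=M(t)$ and $g=0$. From (ii), (iv) and $\mu^{-p/4}\le CU^{p/4}$ we obtain
$$
|g|\le CU^p,\qquad|Dg|\le CU^{7p/4},\qquad|Dv|\le CU^{5p/4},\qquad|M-M_i|+|v-M_i|\le CU^{3p/4}.
$$
Since $M_i=U^{p+1}$, we have $M_i/2\le v\le2M_i$ if $\bar v$ is large. We define $f$ by \eqref{g}. Then
$$
|f-\bar f|\le CU^{-1},\qquad|Df|\le CU^{3p/4},
$$
and interpolation gives
\begin{equation}\label{fi}
\|f-\bar f\|_{C^{1/p}([t_i,t_{i+1}]\times\overline\Omega)}\le CU^{-1+1/p+3/4}\le CU^{-1/8}.
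\end{equation}
Finally, let $M_{i+1}=M(t_{i+1})$. By (iii), for large $\bar v$,
\begin{equation}\label{growth}
M_{i+1}-M_i=U^{p/2}\int_{-3}^3\Gamma+O(U^{p/2+1})\asymp U^{p/2+2}\asymp M_i^{1+\frac1{p+1}}\,(t_{i+1}-t_i).
\end{equation}
In particular $M_{i+1}\ge M_i+1$, and the construction can be repeated.

\step{2} Concatenation.

Near each $t_i$ we have $u=\bar u$, and $v=M(t)$ solves $M'+kM=\bar u^p$ on both sides. Hence the pieces form a smooth positive solution on $[0,T^*)\times\overline\Omega$, where $T^*=\lim t_i$. We know that $M_i\to\infty$ and $M_{i+1}\le2M_i$. Thus \eqref{growth} gives
$$
t_{i+1}-t_i\asymp M_i^{-\frac1{p+1}}-M_{i+1}^{-\frac1{p+1}},\qquad\mbox{and so}\qquad T^*-t_i\asymp M_i^{-\frac1{p+1}} .
$$
This proves the bounds for $v$ in \eqref{rate}, and also that $T^*<T$ if $\bar v$ is large. Integrating (ii), and using (i) and (iii), we find
$$
\int_{t_i}^{t_{i+1}}\!\!\int_\Omega u^p\ge|\Omega|\,U^{p/2}(\mu^{-2}-6p)\to\infty\qquad\mbox{as }i\to\infty,
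$$
which completes the proof of \eqref{rate}. We set $f=\bar f$ for $t\ge T^*$. As $f-\bar f$ vanishes at every $t_i$, \eqref{fi} yields
$$
\|f-\bar f\|_{C^{1/p}([0,T]\times\overline\Omega)}\le C\,\bar v^{-\frac1{8(p+1)}} .
$$
Therefore \eqref{small} holds for large $\bar v$.

\step{3} Nonexistence of a strong solution when $d=2$.

Strong solutions are unique for every $p\ge2$, by the argument of \cite[Section 3.1]{GMV}. Indeed, let $(u,v)$ be the difference of two strong solutions $(u_1,v_1)$ and $(u_2,v_2)$. Testing the equations by $u$ and by $v-\Delta v$, one finds that $\mathcal Y=\|u\|^2_{L^2}+\|v\|^2_{H^1}$ satisfies
$$
\mathcal Y'\le C\big(1+\|u_1^{p-1}+u_2^{p-1}\|_{L^4}^4+\|u_1\|^4_{L^4}+\|\nabla v_2\|_{L^4}^4+\|f\|^2_{L^q}\big)\mathcal Y .
$$
The coefficient is integrable in time, because $X_2$ is contained in $L^4(0,T;W^{1,4}(\Omega))$ and in $L^\infty(0,T;L^s(\Omega))$ for all $s<\infty$. A strong solution on $(0,T)$ would thus coincide with our solution on $[0,T^*)$. This contradicts \eqref{rate}.
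\end{proof}

\subsection{Proof of Corollary \ref{alldata}}
\begin{proof}
For $f=0$, problem \eqref{eq1}--\eqref{eq2} has a local classical solution $(u^0,v^0)$; see \cite[Lemma 3.1]{BBTW}. It is defined on some interval $[0,3T_1]$, with $0<3T_1<T$. By the strong maximum principle and parabolic regularity, it is positive and smooth for $t>0$.

Let $\bar u$ be the mean of $u_0$. Let $\omega(t)\in[0,1]$ be smooth, equal to $1$ for $t\le T_1$ and to $0$ for $t\ge2T_1$, and put $u=\bar u+\omega(u^0-\bar u)$. For $t>0$, let $w(t,\cdot)$ be the solution with zero mean of
$$
\nabla\cdot(u\nabla w)=\partial_tu-\Delta u,\qquad\partial_\nn w=0 .
$$
Then $w$ is $v^0$ minus its mean for $t\le T_1$, and $w=0$ for $t\ge2T_1$.

Take $\bar v$ as in Theorem \ref{main}, with $\bar f=0$, $\delta=1$ and final time $T-3T_1$. We choose a smooth function $M$ on $(0,3T_1]$ such that $v:=M+w>0$, $M$ is the mean of $v^0$ for $t\le T_1/2$, $M(3T_1)=\bar v$, and $M'+M=\bar u^p$ near $3T_1$. The control
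$$
f=(\partial_tv-\Delta v+v-u^p)/v
$$
is smooth, vanishes near $t=0$ and $t=3T_1$, and steers $(u_0,v_0)$ to $(\bar u,\bar v)$. From $t=3T_1$ on we use the control of Theorem \ref{main}.
\end{proof}

\section{The planar optimal control problem}\label{sec:6}

\subsection{Proof of Theorem \ref{optimal}}
\begin{proof}
Let $\mathcal E=\frac1{p-1}\int_\Omega u^p+\frac12\|\nabla v\|^2_{L^2}$. We test the equations in \eqref{eq1} by $\frac p{p-1}u^{p-1}$ and by $-\Delta v$. As in \cite{GMV}, the coupling terms cancel, and
\begin{equation}\label{energy}
\mathcal E'+\|\Delta v\|^2_{L^2}\le-\int_{\Omega_c}fv\,\Delta v\le\frac12\|\Delta v\|_{L^2}^2+C\|f\|^2_{L^q(\Omega_c)}\|v\|_{H^1}^2 .
\end{equation}
Fix $\varphi\in C_c^\infty(\Omega_d)$ with $\varphi\ge0$ and $\int\varphi=1$, and let $m(t)=\int_\Omega v\varphi\ge0$. By the Poincar\'e inequality, $\|v\|^2_{H^1}\le C(\mathcal E+m^2)$. The equation for $v$ gives
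$$
m'\le C\mathcal E+C\big(1+\|f\|_{L^q(\Omega_c)}\big)\|v\|_{L^2}.
$$
Multiplying by $2m$ and adding \eqref{energy}, we obtain
$$
(\mathcal E+m^2)'+\frac12\|\Delta v\|^2_{L^2}\le C\big(1+\|f\|^2_{L^q(\Omega_c)}+m\big)(\mathcal E+m^2).
$$
Since $\int_0^Tm\le C\|v\|_{L^1(Q_d)}$, the Gronwall lemma bounds $v$ in $L^\infty(0,T;H^1(\Omega))\cap L^2(0,T;H^2(\Omega))$. In particular $\nabla v$ is bounded in $L^4(Q)$.

The rest of the estimate is contained in Steps 3--5 of the proof of \cite[Lemma 3.2]{GMV}, which do not depend on the value of $p$. The bound for $\nabla v$ gives a bound for $u$ in $L^\infty(0,T;L^s(\Omega))$, for every $s<\infty$. Maximal regularity then bounds $v$ in $X_{\tilde q}\subset L^\infty(Q)$ for $2<\tilde q<q$, and afterwards in $X_q$. Finally, testing the first equation by $-\Delta u$ bounds $u$ in $X_2$. This proves \eqref{apriori}.

Now let $(u_l,v_l,f_l)$ be a minimizing sequence. By the hypotheses, $f_l$ is bounded in $L^q(Q_c)$ and $v_l$ is bounded in $L^2(Q_d)$. By \eqref{apriori}, a subsequence converges weakly in $X_2\times X_q\times L^q(Q_c)$, and $(u_l,v_l)$ converges strongly in $L^s(Q)$ for all $s<\infty$. This allows us to pass to the limit in $u_l\nabla v_l$, $u_l^p$ and $f_lv_l$. As $\mathcal F$ is weakly closed, the limit belongs to $\mathcal S_{ad}$. It is a minimizer because $\mathcal J$ is weakly lower semicontinuous.
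\end{proof}

\begin{remark}\label{rem-const}
If $d=2$, $\Omega_c=\Omega$ and $f\equiv\bar f$, the middle term in \eqref{energy} equals $\bar f\|\nabla v\|^2_{L^2}\le2|\bar f|\mathcal E$. Then $\mathcal E$, and with it $\int_\Omega v$, remains bounded on bounded time intervals. So does the norm in \eqref{apriori}, for every $p\ge2$. The planar blow-up in Theorem \ref{main} is therefore caused entirely by the perturbation \eqref{small}.
\end{remark}

\end{document}
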